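\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Stochastic Compositional Optimization without Model Minorization:\\
Tight Dimension-Free Rates for Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider minimizing $F(f(x),x)$ over a compact convex set, where $F$ is jointly convex and Lipschitz in its first argument, and $f$ is smooth and observed through samples. At finite variance, \citet{chayti} obtain a primal error of order $K^{-1/3}$ from $K$ samples, provided that the linearized models minorize the objective. We determine what is possible when the objective is only assumed convex. The minimax error, taken over all dimensions, is then of order $K^{-1/4}$. The lower bound covers all randomized algorithms and holds with an \emph{affine} objective, exact Jacobians, Gaussian value noise and $O(\log K)$ inner functions. Eighteen inner functions already rule out $K^{-1/3}$. A multilevel prox-linear method, which is not projection-free, attains the bound. For value and Jacobian noise with moment orders $r_f,r_g\in(1,2]$, the minimax exponent is $\min\{\frac{r_f-1}{2r_f},\frac{r_g-1}{r_g}\}$. Without noise, the best worst-case rate of Frank--Wolfe methods that minimize exact linearized models and stay in the convex hull of the answers drops from $1/K$ to $\Theta(K^{-1/3})$.
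\end{abstract}

\section{Introduction}\label{sec:intro}

Worst-group losses, risk measures and exact penalties all apply a non-smooth convex function to a vector of expectations. They lead to the fully composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\cX}\ \varphi(x):=F(f(x),x),\qquad f(x)=\E_\xi[\tilde f(x;\xi)],
\end{equation}
in which the compact convex set $\cX\subset\R^d$ and the convex function $F$ are known, and the smooth map $f:\cX\to\R^n$ has to be sampled. Methods for \eqref{eq:problem} work with the convex models
\[
m_y(x):=F\big(f(y)+\nabla f(y)(x-y),\,x\big).
\]
A generalized linear minimization oracle (GLMO) returns a minimizer of such a model over $\cX$. With one GLMO call per iteration, \citet{vladarean} reach primal error $O(1/K)$ when $f$ is known exactly. The Hybrid Momentum Stochastic Frank--Wolfe method (HMSFW) of \citet{chayti} reaches $O(K^{-1/3})$ under finite-variance noise.

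Both guarantees assume more than convexity of $\varphi$. \citet[Assumption~6]{chayti} isolate what the proofs use, which is \emph{model minorization}:
\begin{equation}\label{eq:minor}
m_y(x)\le\varphi(x)\qquad\text{for all }x,y\in\cX. \tag{M}
\end{equation}
Condition \eqref{eq:minor} implies convexity, and for $F(u,x)=u_1$ the two are equivalent. For smooth $F$, it is customary to assume only that $\varphi$ is convex \citep{wang,jiang}. We ask how much of the non-smooth theory survives under that weaker assumption.

\paragraph{Why minorization matters.}
One might expect \eqref{eq:minor} to be a matter of how $\varphi$ is written. A maximum of smooth non-convex losses plus a large ridge term is convex and can violate \eqref{eq:minor}, but moving the ridge term into the losses repairs this. Our results show that the obstacle is real. Under \eqref{eq:minor}, a model known to accuracy $\delta$ is a global lower bound up to $\delta$. Under convexity alone, the model gives only local information. An error $\delta$ in the values of $f$ can conceal a slope $\sqrt\delta$ throughout a slab of width $\sqrt\delta$. In high dimension an algorithm cannot find its way out of this slab, so it pays $\sqrt\delta$ rather than $\delta$.

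\paragraph{Contributions.}
We keep the regularity and noise assumptions of \citet{chayti} and replace \eqref{eq:minor} by convexity of $\varphi$. All rates are worst-case over the dimension $d$, and the hard instances depend on $K$.
\begin{enumerate}
\item At finite variance, no algorithm guarantees error $o(K^{-1/4})$, even for affine objectives with exact Jacobians and $n=O(\log K)$ (Theorem~\ref{thm:lower}). The rate $K^{-1/3}$ is already impossible for $n=18$.
\item A multilevel prox-linear method matches this bound (Theorem~\ref{thm:upper}). When $n$ is unrestricted, this gives the minimax exponent for every pair of moment orders, with no logarithmic gap (Corollary~\ref{cor:minimax}). For fixed $n$, exact Jacobians and finite variance, the exponent lies between two bounds of the form $\frac14+\Theta(\frac1n)$ (Theorem~\ref{thm:fixed}).
\item With an exact oracle, consider methods that call the GLMO on exact linearizations and move in the convex hull of its answers. Their best worst-case rate is $\Theta(K^{-1/3})$, even with fully corrective steps (Theorem~\ref{thm:hull}). With the step $2/(k+2)$, HMSFW can have error of order $1/\log K$ in one dimension (Proposition~\ref{prop:log}).
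\end{enumerate}

\paragraph{Related work.}
The closest sample complexity result is that of \citet{zhanglan}. They prove that $\Theta(\epsilon^{-2})$ samples are needed and suffice for nested problems with non-smooth outer layers, if each layer is convex and is monotone whenever its argument is non-affine. They point out that this hypothesis is stronger than convexity of the objective. For a convex objective with smooth layers, \citet{wang} obtain the rate $K^{-2/7}$, and \citet{jiang} obtain $K^{-1/2}$ using mean-square smoothness of the samples. We show that a non-smooth outer function and convexity alone, taken together, raise the complexity to $\Theta(\epsilon^{-4})$. We know of no earlier finite-variance lower bound above $\epsilon^{-2}$ for this class.

\citet{drusvyatskiy} already distinguish convexity of a composition from minorization by its models, in their upper bounds for a deterministic accelerated method. For non-convex problems, the prox-linear analyses of \citet{zhangxiao} and \citet{trandinh} need values at the square of the target accuracy, and our Lemma~\ref{lem:chain} uses a perturbation argument of the same kind. The lower bounds of \citet{arjevani}, \citet{buzaglo} and \citet{wu} concern stationary points of non-convex problems and do not address convex objectives.

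Several of our tools are borrowed. Hiding a direction behind a flat region follows \citet{nemirovski} and \citet{woodworth}, and rare informative samples are used by \citet{arjevani}. \citet{singer} show that small adversarial value errors can hide the minimizer of a convex function. In our instances the oracle is unbiased and the objective is exactly affine. The sparsity argument on the simplex comes from \citet{jaggi} and \citet{lan}. Our algorithm applies randomized multilevel Monte Carlo \citep{giles,rhee,hu} to proximal points, an idea we take from \citet{asi}. The contracted step in Lemma~\ref{lem:contract} is due to \citet{doikov}.

\section{Problem Setup and Assumptions}\label{sec:setup}

\paragraph{Notation.}
Norms are Euclidean for vectors and Frobenius for matrices, unless marked as operator norms. We write $t_+:=\max\{t,0\}$, $\Pi_\cX$ for the projection onto $\cX$, $x^*$ for a minimizer of $\varphi$, and $\varphi^*:=\varphi(x^*)$.

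\subsection{Assumptions}

Fix $D,L_F,L>0$, $\sigma_f,\sigma_g\ge0$ and $r_f,r_g\in(1,2]$.

\begin{assumption}[Domain]\label{as:domain}
$\cX$ is convex and compact, with diameter at most $D$.
\end{assumption}

\begin{assumption}[Outer function]\label{as:outer}
$F:\R^n\times\cX\to\R$ is continuous and jointly convex, and each $F(\cdot,x)$ is $L_F$-Lipschitz.
\end{assumption}

\begin{assumption}[Inner map]\label{as:inner}
$f$ is continuously differentiable and $\|\nabla f(x)-\nabla f(y)\|_{\mathrm{op}}\le L\|x-y\|$ on $\cX$.
\end{assumption}

\begin{assumption}[Oracle]\label{as:noise}
A query $x\in\cX$ draws a fresh sample $\xi$ and returns unbiased estimates of $f(x)$ and $\nabla f(x)$ with
\[
\E\|\tilde f(x;\xi)-f(x)\|^{r_f}\le\sigma_f^{r_f},\qquad
\E\|\nabla\tilde f(x;\xi)-\nabla f(x)\|^{r_g}\le\sigma_g^{r_g}.
\]
\end{assumption}

\begin{assumption}[Convex objective]\label{as:convex}
$\varphi$ is convex on $\cX$.
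\end{assumption}

\paragraph{Discussion of the assumptions.}
The first four are those of \citet{chayti}. The fifth takes the place of \eqref{eq:minor}. Let $s_f:=1-1/r_f$ and $s_g:=1-1/r_g$, both in $(0,\frac12]$. Our bounds involve a curvature scale and two statistical errors:
\[
C:=L_FLD^2,\qquad \eps_f:=L_F\sigma_fK^{-s_f},\qquad \eps_g:=L_FD\sigma_gK^{-s_g}.
\]

\subsection{Minimax Error}

An algorithm knows $\cX$, $F$ and the constants above. It makes at most $K$ adaptive, possibly randomized queries and returns $\hat x\in\cX$. Its computation is unrestricted, so GLMO calls and projections are free. Define
\[
\M_K(n):=\sup_{d,\cX,F}\ \inf_{\text{algorithms}}\ \sup_{f,\,\text{oracle}}\ \E[\varphi(\hat x)]-\varphi^*,
\qquad \M_K:=\sup_n\M_K(n),
\]
where the suprema are subject to Assumptions~\ref{as:domain}--\ref{as:convex}.

\paragraph{Normalization.}
Passing to $\cX/D$, $f(Dx)/(LD^2)$ and $F(LD^2u,Dx)/C$ gives a problem with $D=L=L_F=1$. This change is reversible, and it divides the primal error, $\eps_f$ and $\eps_g$ by $C$. We state the theorems in general units. The algorithm and the proofs use normalized units unless we say otherwise. In these units, if $\|z-f(y)\|\le\delta_f$ and $\|V-\nabla f(y)\|\le\delta_g$, Taylor's formula gives
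\begin{equation}\label{eq:model}
\big|F(z+V(x-y),x)-\varphi(x)\big|\le\delta_f+\delta_g\|x-y\|+\tfrac12\|x-y\|^2\qquad(x,y\in\cX).
\end{equation}

\section{Algorithm}\label{sec:algorithm}

Since the models are not lower bounds, we use them only to approximate proximal points. Let
\[
\Psi_y(x):=\varphi(x)+50\|x-y\|^2,\qquad P(y):=\argmin_{x\in\cX}\Psi_y(x),\qquad \Phi(y):=\Psi_y(P(y)).
\]
By Assumption~\ref{as:convex}, the Moreau envelope $\Phi$ is convex with gradient $100(y-P(y))$. Also $\Phi\ge\varphi^*=\Phi(x^*)$.

\paragraph{Estimates.}
The routine $\mathrm{Est}(x,N)$ queries $x$ in three batches of size $N$. Among the three batch means of the values, it returns one member of a closest pair. It does the same, separately, for the Jacobians. This is the smallest case of the robust selection rule of \citet{nemirovski}; see also \citet{hsu}.

\paragraph{The chain at $y$.}
Set $x_0:=y$ and, for $j\ge1$,
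\begin{equation}\label{eq:chain}
(z_j,V_j):=\mathrm{Est}(x_{j-1},2^j),\qquad
x_j:=\argmin_{x\in\cX}\ F\big(z_j+V_j(x-x_{j-1}),x\big)+50\|x-y\|^2.
\end{equation}
Reaching level $j$ takes at most $6\cdot2^j$ queries. Lemma~\ref{lem:chain} bounds the root-mean-square distance from $x_j$ to $P(y)$ by
\[
\eta_j:=4^{-j}+\sqrt{\sigma_f}\,2^{-js_f/2}+2\sigma_g2^{-js_g}.
\]
For $K\ge48$, the parameters of Algorithm~\ref{alg:main} are
\begin{gather*}
J:=\lfloor\log_2(K/24)\rfloor,\qquad Z:=\sum_{j=1}^J\eta_j2^{-j/2},\qquad W:=\sum_{j=1}^J\eta_j2^{j/2},\\
\pi_j:=\frac{\eta_j2^{-j/2}}{Z}\quad(1\le j\le J),\qquad T:=\Big\lfloor\frac{KZ}{24W}\Big\rfloor,\qquad \gamma:=\frac1{5\sqrt{ZWT}}.
\end{gather*}

\begin{algorithm}[h]
\caption{Multilevel Prox-Linear Method}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y_1\in\cX$ and a budget $K\ge48$.
\STATE Draw $j_1,\dots,j_T$ independently from $\pi$. Redraw all of them until $6\sum_t2^{j_t}\le K/2$.
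\FOR{$t=1,\dots,T$}
\STATE Run a fresh chain at $y_t$ up to level $j_t$, and set $g_t:=(x_{j_t-1}-x_{j_t})/\pi_{j_t}$.
\STATE $y_{t+1}:=\Pi_\cX(y_t-\gamma g_t)$.
\ENDFOR
\STATE \textbf{Return:} the point $\hat x:=x_J$ of a fresh chain at $\bar y:=\frac1T\sum_{t=1}^Ty_t$.
\end{algorithmic}
\end{algorithm}

\section{Hard Examples}\label{sec:examples}

The sample lower bounds use the simplex $\cX_d:=\{x\in\R^d:x\ge0,\ \sum_ix_i\le\frac12\}$ and a saturating ramp. For a width $w\in(0,\frac14]$, define $q$ by $q(0)=0$ and $q'(t)=\min\{w,(2w-t)_+\}$. Then $q$ is concave, $q'$ is $1$-Lipschitz, and
\begin{equation}\label{eq:q}
q(t)=wt\quad(t\le w),\qquad 0\le q(t)\le\tfrac32w^2\quad(t\ge0).
\end{equation}

\begin{example}[An affine objective with a hidden slope]\label{ex:hidden}
Let $c_1,\dots,c_d$ be points of the unit ball of $\R^{n-1}$ at mutual distance at least $\alpha$, and let $R\alpha^2\ge3w^2$. For $(u,v)\in\R\times\R^{n-1}$ and an unknown index $a\in\{1,\dots,d\}$, set
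\[
F(u,v,x):=\frac u2+\frac12\max_{1\le i\le d}\Big\{\langle c_i,v\rangle-\frac R2\|c_i\|^2-q(x_i)\Big\},
\qquad f^a(x):=\big(q(x_a)-wx_a,\ Rc_a\big).
\]
The function $F$ is jointly convex and $1$-Lipschitz in $(u,v)$, and $\nabla f^a$ is $1$-Lipschitz. At $v=Rc_a$, the $i$th term of the maximum is $\frac R2\|c_a\|^2-\frac R2\|c_i-c_a\|^2-q(x_i)$. By \eqref{eq:q}, the term $i=a$ is largest everywhere on $\cX_d$. The two copies of $q(x_a)$ cancel, leaving
\begin{equation}\label{eq:affine}
\varphi^a(x)=\frac R4\|c_a\|^2-\frac w2\,x_a .
\end{equation}
\textbf{Difficulty:} On the slab $x_a\le w$, the map $f^a$ equals the constant $(0,Rc_a)$. There the algorithm can learn about $a$ only from a signal of size $R$, although the slope can be as large as a constant times $\alpha\sqrt R$.
\end{example}

\begin{example}[A quadratic objective with a rotating inner map]\label{ex:rotate}
Let $\Sigma$ be the probability simplex in $\R^{K+1}$ and $\cX:=[0,1]\times\Sigma$, with points $(t,p)$. For $h>0$ let $\rho(p):=\sqrt{\|p\|^2+4h^2}$ and $\psi(t,p):=t-\rho(p)$. Set
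\[
F(u):=u_1+\sqrt{2(u_2^2+u_3^2)},\qquad
f(t,p):=\Big(-ht+\tfrac12\|p\|^2,\ h^2\cos\frac\psi h,\ h^2\sin\frac\psi h\Big).
\]
Then $\varphi(t,p)=-ht+\frac12\|p\|^2+\sqrt2h^2$ is a convex quadratic.
\textbf{Difficulty:} The last two components run around a circle, so they add only a constant to $\varphi$. Their linearization leaves the circle, and the model therefore penalizes changes in $\psi$. As a result, the GLMO advances $t$ by at most $h$, and only when $\|p\|=O(h)$.
\end{example}

\begin{example}[An additive composite on a line]\label{ex:line}
Let $\cX:=[0,1]$, $F(u,x):=u+\frac12x^2$ and $f(x):=-hx-\frac12x^2$, with $h>0$. Then $\varphi(x)=-hx$ and $m_y(x)=\varphi(x)+\frac12(x-y)^2$.
\textbf{Difficulty:} The GLMO returns a short proximal step, which the Frank--Wolfe step size shortens again.
\end{example}

\section{Convergence Analysis and Lower Bounds}\label{sec:results}

We treat the number of samples first and the exact oracle second. Complete proofs are in Appendices~\ref{app:aux}--\ref{app:log}.

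\subsection{Sample Complexity}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $K\ge1$ and $\sigma_f>0$. In (i) and (ii), assume $\eps_f\le C$ and put $\omega:=\sqrt{\eps_f/C}$.
\begin{enumerate}[label=(\roman*)]
\item For every $n\ge3$,
\[
\M_K(n)\ \ge\ 2^{-11}\sqrt{C\eps_f}\,\Big(\frac\omega K\Big)^{1/(n-2)}.
\]
The hard instances have affine objectives and exact Jacobians. If $r_f=2$, their value noise is additive and Gaussian.
\item For $n=\lceil16K/\omega\rceil+1$, we have $\M_K(n)\ge2^{-8}\sqrt{C\eps_f}$. The hard instances again have affine objectives and exact Jacobians, and $F$ is a positive multiple of $u_0+\max_{i\ge1}u_i$. Thus $F$ is monotone, polyhedral and independent of $x$.
\item For every $n\ge1$, we have $\M_K(n)\ge\eps_g/64$.
\end{enumerate}
\end{theorem}

The last factor in (i) is at least $\frac12$ once $n\ge2+\log_2(K/\omega)$. For fixed problem constants and $n=O(\log K)$, the dimension $d$ of the instances is polynomial in $K$. At $r_f=2$ and $n=18$, the exponent in (i) is $\frac14+\frac5{64}<\frac13$. Part (iii) is the classical heavy-tailed bound of \citet{nemirovski}. We include a proof because our oracle also returns values, which could otherwise reveal the instance.

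\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{as:domain}--\ref{as:convex} hold and $K\ge48$. Algorithm~\ref{alg:main} makes at most $K$ queries, and for an absolute constant $c$,
\[
\E[\varphi(\hat x)]-\varphi^*\ \le\ c\Big(\sqrt{C\eps_f}+\eps_f+\Lambda_K\,\eps_g+\frac C{\sqrt K}\Big).
\]
Here $\Lambda_K:=\min\{\log_2K,\ (\frac12-s_g)^{-1}\}$, with $0^{-1}=\infty$.
\end{theorem}

\begin{corollary}[Minimax exponent]\label{cor:minimax}
Fix the problem constants, with $\sigma_f,\sigma_g>0$. As $K\to\infty$,
\[
\M_K=\Theta\big(K^{-\min\{s_f/2,\ s_g\}}\big).
\]
If instead $\sigma_g=0$, then $\M_K=\Theta(K^{-s_f/2})$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bounds. In Theorem~\ref{thm:upper}, the factor $\Lambda_K$ is bounded when $r_g<2$. The terms $\eps_f$ and $K^{-1/2}\log K$ are $o(K^{-s_f/2})$, because $0<s_f/2\le\frac14$.
\end{proof}

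\paragraph{Comparison with the rate under minorization.}
Theorem~2 of \citet{chayti} gives the exponent $\min\{a_g,s_f\}$, where $a_g=s_g/(1+s_g)$. By Corollary~\ref{cor:minimax}, this exponent is unattainable under convexity alone exactly when $s_f<2a_g$. That includes every case with $r_f=r_g$. Their Taylor tracker keeps the rate $K^{-1/3}$ at $r_g=2$ and $r_f=3/2$. Without \eqref{eq:minor}, the best possible rate for these orders is $K^{-1/6}$.

\subsection{A Fixed Number of Inner Functions}

The $1/n$ correction to the exponent in Theorem~\ref{thm:lower}(i) cannot be removed when the Jacobians are exact.

\begin{theorem}[Fixed $n$]\label{thm:fixed}
Fix $n\ge3$ and the problem constants, with $r_f=2$, $\sigma_f>0$ and $\sigma_g=0$. There are $c_1,c_2>0$ such that, for all large $K$,
\[
c_1K^{-\frac14-\frac5{4(n-2)}}\ \le\ \M_K(n)\ \le\ c_2K^{-\frac14-\frac1{16(n+1)}}.
\]
\end{theorem}

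\paragraph{Proof sketch.}
Exact Jacobians determine $f$ up to one vector in $\R^n$. We solve the problem for each point of a fine net of plausible vectors and then compare the solutions. The comparison needs values at accuracy $\epsilon$, whereas solving needs them at accuracy $\epsilon^2$.

\subsection{Exact Oracle}

A \emph{hull method} starts from a given $x_0\in\cX$. For $k=0,\dots,K-1$, it chooses $y_k\in\operatorname{conv}\{x_0,\dots,x_k\}$ and receives $x_{k+1}\in\argmin_\cX m_{y_k}$. It returns some $y_K\in\operatorname{conv}\{x_0,\dots,x_K\}$. The convex weights may be random and may depend on the whole instance.

This class contains the Basic Method $y_{k+1}=(1-\gamma_k)y_k+\gamma_kx_{k+1}$ of \citet{vladarean} with any step rule, as well as its away-step, pairwise and fully corrective variants. It also contains HMSFW with an exact oracle and unit tracker weights.

\begin{theorem}[Hull methods]\label{thm:hull}
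Let $K\ge1$.
\begin{enumerate}[label=(\roman*)]
\item There are an instance satisfying Assumptions~\ref{as:domain}--\ref{as:inner}, a starting point and a rule for breaking ties in the GLMO such that every hull method has
\[
\varphi(y_K)-\varphi^*\ \ge\ \frac{C}{400\,K^{1/3}}.
\]
In this instance $n=3$, $F$ is independent of $x$, and $\varphi$ is a convex quadratic.
\item Under Assumptions~\ref{as:domain}--\ref{as:inner} and \ref{as:convex}, the Basic Method with $\gamma_k=(2/(k+2))^{2/3}$ has $\varphi(y_K)-\varphi^*\le3CK^{-1/3}$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
In Example~\ref{ex:rotate}, an error below $h/2$ requires $t$ to cross about $1/h$ intervals of length $3h$. To leave an interval, the method must make $\|p\|=O(h)$ while keeping $t$ in that interval. This takes about $1/h^2$ GLMO answers from the same interval, hence about $1/h^3$ calls in total.

\medskip
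The usual step size is much slower still, whatever momentum is used.

\begin{proposition}[Prescribed steps]\label{prop:log}
Fix $K\ge1$ and steps $\gamma_k\in(0,1]$. There is a noiseless instance with $d=n=1$ and a linear objective, satisfying Assumptions~\ref{as:domain}--\ref{as:convex}, with the following property. From a suitable starting point, both variants of HMSFW, with any tracker weights, have
\[
\varphi(y_K)-\varphi^*\ \ge\ \frac{C}{4\sum_{k<K}\gamma_k}.
\]
For $\gamma_k=2/(k+2)$, this is at least $C/(8\ln(K+1))$.
\end{proposition}

\paragraph{Contracted steps.}
Unlike Theorem~\ref{thm:lower}, Theorem~\ref{thm:hull} concerns a class of methods, and this restriction is necessary. The method of \citet{doikov} minimizes $m_{y_k}$ over the smaller set $y_k+\gamma_k(\cX-y_k)$. It keeps the error bound $4C/K$ under convexity alone (Lemma~\ref{lem:contract} with $\delta=0$). When $F$ is independent of $x$, this step is one GLMO call with the Jacobian multiplied by $\gamma_k$. Thus applying the step size before or after the oracle call gives the same rate under \eqref{eq:minor}, but gives $1/K$ against $K^{-1/3}$ without it.

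\subsection{Summary of Results}

Table~\ref{tab:summary} lists the rates at finite variance and for an exact oracle.

\begin{table}[h]
\centering\small
\caption{Dimension-free primal error for convex compositions with a smooth inner map. The upper block counts samples and the lower block counts GLMO calls. \citet{jiang} also assume mean-square smooth samples.}\label{tab:summary}
\begin{tabular}{@{}llll@{}}
\toprule
Source & Convexity hypothesis & Smooth $F$ & Rate\\
\midrule
\citet{wang} & $\varphi$ convex & required & $O(K^{-2/7})$\\
\citet{jiang} & $\varphi$ convex & required & $O(K^{-1/2})$\\
\citet{zhanglan} & convex, monotone layers & not required & $\Theta(K^{-1/2})$\\
\citet{chayti} & \eqref{eq:minor} & not required & $O(K^{-1/3})$\\
\textbf{This work} (all algorithms) & $\varphi$ convex & not required & $\Theta(K^{-1/4})$\\
\midrule
\citet{vladarean} & convex, monotone layers & not required & $O(K^{-1})$\\
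\textbf{This work} (hull methods) & $\varphi$ convex & not required & $\Theta(K^{-1/3})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The convex guarantees of \citet{chayti} do not extend from model minorization to convexity of the objective. At finite variance, the dimension-free sample complexity of the larger class is $\Theta(\epsilon^{-4})$. With an exact oracle, hull methods need $\Theta(\epsilon^{-3})$ GLMO calls in the worst case.

\textbf{Limitations and Future Work.}
First, Algorithm~\ref{alg:main} uses proximal steps, projections and the problem constants, and its numerical constants are large. We do not know whether one sample and one GLMO call per iteration can attain the same rate. Second, the exact exponent for fixed $n$ is open. Third, Theorems~\ref{thm:lower} and \ref{thm:hull} let $d$ grow with $K$ and do not describe the rate in a fixed dimension.

\appendix

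\section{Auxiliary Inequalities}\label{app:aux}

We write $\|Y\|_{L^r}:=(\E\|Y\|^r)^{1/r}$ and $\theta_k:=2/(k+2)$.

\begin{lemma}[Three batches]\label{lem:est}
The output $(z,V)$ of $\mathrm{Est}(x,N)$ satisfies
\[
\|z-f(x)\|_{L^2}\le11\sigma_fN^{-s_f},\qquad \|V-\nabla f(x)\|_{L^2}\le11\sigma_gN^{-s_g}.
\]
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_N$ be independent and centered, with $\|Y_i\|_{L^r}\le\sigma$ for some $r\in(1,2]$. Symmetrization and Jensen's inequality give
\[
\E\Big\|\sum_iY_i\Big\|\le2\,\E\Big(\sum_i\|Y_i\|^2\Big)^{1/2}\le2\,\E\Big(\sum_i\|Y_i\|^r\Big)^{1/r}\le2\sigma N^{1/r}.
\]
So the error norms $E_1,E_2,E_3$ of the three batch means are independent, with expectations at most $2\sigma N^{1/r-1}$. Let $E$ be their median.

The two best means are within $2E$ of each other, so the members of a closest pair are too. Every pair contains one of the two best means. Hence the returned point has error at most $3E$. Finally, $E^2\le E_1E_2+E_1E_3+E_2E_3$, so $\|3E\|_{L^2}\le6\sqrt3\,\sigma N^{1/r-1}$.
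\end{proof}

\begin{lemma}[Recursion]\label{lem:rec}
If $H_{k+1}\le(1-\theta_k)H_k+b_k$ for all $k\ge0$, then for $T\ge1$,
\[
H_T\le\frac1{T(T+1)}\sum_{k<T}(k+1)(k+2)\,b_k .
\]
\end{lemma}

\begin{proof}
Multiply by $(k+1)(k+2)$ and telescope, using $(k+1)(k+2)(1-\theta_k)=k(k+1)$.
\end{proof}

\begin{lemma}[Contracted steps]\label{lem:contract}
Suppose Assumptions~\ref{as:domain}--\ref{as:inner} and \ref{as:convex} hold. Let $\|z_k-f(y_k)\|\le\delta$, and let $y_{k+1}$ minimize $F(z_k+\nabla f(y_k)(x-y_k),x)$ over $x\in y_k+\theta_k(\cX-y_k)$. Then $\varphi(y_T)-\varphi^*\le4/T+2T\delta$ for $T\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:model}, the minimized function is within $\delta+\theta_k^2/2$ of $\varphi$ on the contracted set. Compare $y_{k+1}$ with $y_k+\theta_k(x^*-y_k)$ and use convexity of $\varphi$. For $H_k:=\varphi(y_k)-\varphi^*$, this gives $H_{k+1}\le(1-\theta_k)H_k+\theta_k^2+2\delta$. Now apply Lemma~\ref{lem:rec}.
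\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $B$ be a Bernoulli variable with mean $1/(2K)$. For $r\in(1,2]$ and $s=1-1/r$,
\begin{equation}\label{eq:bern}
\E[2KB]=1,\qquad \|2KB-1\|_{L^r}\le(2K)^s+1\le4K^s .
\end{equation}

\subsection{A hidden coordinate}

\begin{lemma}\label{lem:hide}
Consider $d$ oracles on $\cX_d$, indexed by $a$, and a reply rule $O$ that does not depend on $a$. Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item The sample is $B$. Oracle $a$ replies $O(x)$ whenever $B=0$ and $x_a\le w$. Moreover $K/(wd)\le\frac14$.
\item The sample of oracle $a$ is $\xi\sim\mathcal N(\mu_a,\varsigma^2I)$. It replies $O(x,\xi)$ whenever $x_a\le w$. Moreover $\frac K{wd}\max_a\exp(K\|\mu_a\|^2/\varsigma^2)\le\frac13$.
\end{enumerate}
Then for every algorithm there is an index $a$ such that, under oracle $a$, the output has $\hat x_a\le w$ with probability at least $\frac38$.
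\end{lemma}

\begin{proof}
Call the run in which all replies are given by $O$ the reference run. Let $S$ be the set of coordinates that exceed $w$ in one of its queries or in its output. The set $S$ is a function of the algorithm's random seed and, in case (b), of the samples $\xi_1,\dots,\xi_K$. This function does not depend on $a$. Each point of $\cX_d$ has at most $1/(2w)$ coordinates above $w$, so $|S|\le(K+1)/(2w)\le K/w$.

Let $Q_0$ be the law of the seed, together with independent $\mathcal N(0,\varsigma^2I)$ samples in case (b). Since $\sum_aQ_0(a\in S)\le K/w$, we can fix $a$ with $Q_0(a\in S)\le K/(wd)$.

Suppose that $a\notin S$ and, in case (a), that all $K$ samples are zero. By induction over the queries, the run with oracle $a$ coincides with the reference run. In particular $\hat x_a\le w$. It remains to bound the probability of this event.

In case (a), all samples vanish with probability at least $\frac12$, independently of the seed. So the event has probability at least $\frac12\cdot\frac34$.

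In case (b), let $Q_a$ be the law of the seed and the samples under oracle $a$. The Gaussian likelihood ratio satisfies $\E_{Q_0}(dQ_a/dQ_0)^2=\exp(K\|\mu_a\|^2/\varsigma^2)$. By the Cauchy--Schwarz inequality, $Q_a(a\in S)\le\sqrt{1/3}<\frac58$.
\end{proof}

\subsection{Part (i)}

In normalized units, $\eps_f=\sigma_fK^{-s_f}=\omega^2\le1$. Put $\nu:=n-1\ge2$ and
\[
\alpha:=\frac1{16}\Big(\frac\omega K\Big)^{1/(\nu-1)},\qquad R:=\frac{\omega^2}4,\qquad w:=\frac{\alpha\omega}4,\qquad d:=\lceil\alpha^{-\nu}\rceil .
\]
The balls of radius $\alpha$ around a maximal $\alpha$-separated subset of the unit ball of $\R^\nu$ cover that ball. Comparing volumes, the subset has at least $d$ points. Also $w\le\frac14$ and $R\alpha^2=4w^2$. So Example~\ref{ex:hidden} applies, and its instances satisfy Assumptions~\ref{as:domain}--\ref{as:inner} and \ref{as:convex}. Moreover,
\begin{equation}\label{eq:count}
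\frac K{wd}\le\frac{4K}\omega\,\alpha^{\nu-1}=4\cdot16^{1-\nu}\le\frac14 .
\end{equation}

The sample map is $x\mapsto(q(x_a)-wx_a,\ \tilde v)$, where $\tilde v$ has mean $Rc_a$ and does not depend on $x$. Its Jacobian is exact. If $x_a\le w$, the reply consists of the value $(0,\tilde v)$ and the zero Jacobian.

\emph{Case $r_f<2$.} Let $\tilde v:=2KBRc_a$. By \eqref{eq:bern}, the noise has $L^{r_f}$ norm at most $4RK^{s_f}=\sigma_f$. Lemma~\ref{lem:hide}(a) applies by \eqref{eq:count}.

\emph{Case $r_f=2$.} Let $\tilde v\sim\mathcal N(Rc_a,\varsigma^2I)$ with $\varsigma^2=\sigma_f^2/\nu$. The noise has second moment $\sigma_f^2$, and $KR^2/\varsigma^2=\nu/16$. For $\nu\ge2$ we have $4\cdot16^{1-\nu}e^{\nu/16}\le e^{1/8}/4<\frac13$. Lemma~\ref{lem:hide}(b) applies.

By \eqref{eq:affine}, a point with $\hat x_a\le w\le\frac14$ has error $\frac w2(\frac12-\hat x_a)\ge w/8$. In both cases, some $a$ therefore gives expected error at least
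\[
\frac38\cdot\frac w8=\frac3{4096}\,\omega\Big(\frac\omega K\Big)^{1/(n-2)} .
\]
Multiplying by $C$ proves (i).

\subsection{Part (ii)}

Let $w:=\omega/4$, $R:=\omega^2/4$ and $d:=\lceil4K/w\rceil$. On $\cX_d$, take $F(u):=\frac12(u_0+\max_{1\le i\le d}u_i)$ and
\[
f_0^a(x):=\tfrac12\big(q(x_a)-wx_a\big),\qquad f_i^a(x):=\tfrac12\big(R\,\mathbf 1\{i=a\}-q(x_i)\big)\quad(1\le i\le d).
\]
Both $F$ and $\nabla f^a$ are $1$-Lipschitz. Since $R=4w^2$, \eqref{eq:q} gives $f_a^a\ge0\ge f_i^a$ for $1\le i\le d$ with $i\ne a$. Hence $\varphi^a(x)=\frac14(R-wx_a)$.

The sample map replaces $R$ by $2KBR$. Its Jacobian is exact, and Assumption~\ref{as:noise} holds by \eqref{eq:bern}. When $B=0$ and $x_a\le w$, the reply does not depend on $a$. Lemma~\ref{lem:hide}(a) gives expected error at least $\frac38\cdot\frac w{16}\ge2^{-8}\omega$.

\subsection{Part (iii)}

We may assume $\sigma_g>0$. We may also take $n=1$, since further components can be set to zero. Let $R:=\eps_g/4$, $w:=\min\{\frac14,\sigma_f/(3KR)\}$ and $d:=\lceil4K/w\rceil$. On $\cX_d$, take $F(u):=u$, $f^a(x):=-Rx_a$ and
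\[
\tilde f^a(x;B):=-Rx_a-(2KB-1)\,R\,q(x_a)/w .
\]
The value noise is at most $3KRw\le\sigma_f$ in absolute value. Since $|q'|\le w$, the gradient noise has $L^{r_g}$ norm at most $4RK^{s_g}=\sigma_g$. When $B=0$ and $x_a\le w$, the reported value and gradient both vanish. Lemma~\ref{lem:hide}(a) gives expected error at least $\frac38\cdot\frac R4\ge\eps_g/64$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Accuracy of the chain}

\begin{lemma}\label{lem:chain}
For $y\in\cX$ and $j\ge1$, the chain \eqref{eq:chain} satisfies
\[
\|x_j-P(y)\|_{L^2}\le\eta_j,\qquad \|x_j-x_{j-1}\|_{L^2}\le5\eta_j,\qquad
\E[\varphi(x_j)]\le\Phi(y)+16\eta_j+22\sigma_f2^{-js_f}.
\]
\end{lemma}

\begin{proof}
Write $P:=P(y)$ and $d_j:=\|x_j-P\|$. Let $\delta_f,\delta_g$ be the norms of the errors of $z_j,V_j$, and set
\[
\mathcal E(x):=\delta_f+\delta_g\|x-x_{j-1}\|+\tfrac12\|x-x_{j-1}\|^2 .
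\]
By \eqref{eq:model}, the function minimized by $x_j$ differs from $\Psi_y$ by at most $\mathcal E$. Since $\Psi_y$ is $100$-strongly convex,
\begin{equation}\label{eq:prox}
50\,d_j^2\le\Psi_y(x_j)-\Psi_y(P)\le\mathcal E(x_j)+\mathcal E(P).
\end{equation}
We have $\mathcal E(x)\le\delta_f+\frac12\delta_g^2+\|x-x_{j-1}\|^2$. So the right side of \eqref{eq:prox} is at most $2\delta_f+\delta_g^2+3d_{j-1}^2+2d_j^2$. Rearrange, and apply Lemma~\ref{lem:est} conditionally on $x_{j-1}$, to get
\[
\E d_j^2\le\tfrac1{16}\E d_{j-1}^2+\tfrac12\sigma_f2^{-js_f}+3\sigma_g^24^{-js_g}.
\]
Since $d_0\le1$ and $s_f,s_g\le\frac12$, induction gives, for all $j\ge0$,
\[
\E d_j^2\le16^{-j}+\sigma_f2^{-js_f}+4\sigma_g^24^{-js_g}\le\eta_j^2 .
\]
This is the first claim. The second follows from $\eta_{j-1}\le4\eta_j$.

For the third, use $\varphi\le\Psi_y$ in \eqref{eq:prox}. All distances in $\cX$ are at most one, so
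\[
\varphi(x_j)-\Phi(y)\le2\delta_f+2\delta_g+\tfrac12\big(\|x_j-x_{j-1}\|+d_{j-1}\big).
\]
The expectation of the right side is at most $22\sigma_f2^{-js_f}+11\eta_j+\frac92\eta_j$.
\end{proof}

\subsection{The outer loop}

\textbf{Step 1: budget.}
We have $K/48<2^J\le K/24$ and $\sum_j\pi_j2^j=W/Z\le2^J$. Hence $KZ/(24W)\ge1$, which gives $T\ge1$ and $T\ge KZ/(48W)$. For independent levels, $\E[6\sum_t2^{j_t}]=6TW/Z\le K/4$. By Markov's inequality, the acceptance event $\mathcal B:=\{6\sum_t2^{j_t}\le K/2\}$ has probability at least $\frac12$. Redrawing the levels uses no queries, and the final chain uses at most $K/4$. So the total is at most $K$.

\textbf{Step 2: independent levels.}
First consider the loop without conditioning on $\mathcal B$. Then $j_t$ is independent of the past. By telescoping, $\E[g_t\mid y_t]=y_t-\E[x_J\mid y_t]$, where $x_J$ belongs to a chain at $y_t$. Lemma~\ref{lem:chain} gives
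\[
\big\|\E[g_t\mid y_t]-(y_t-P(y_t))\big\|\le\eta_J,\qquad
\E\|g_t\|^2\le25\sum_{j=1}^J\frac{\eta_j^2}{\pi_j}=25ZW .
\]
Summing $\|y_{t+1}-x^*\|^2\le\|y_t-x^*\|^2-2\gamma\langle g_t,y_t-x^*\rangle+\gamma^2\|g_t\|^2$ over $t$ yields
\[
\frac1T\sum_{t=1}^T\E\langle g_t,y_t-x^*\rangle\le\frac1{2\gamma T}+\frac{25\gamma ZW}2=5\sqrt{\frac{ZW}T}\le\frac{35W}{\sqrt K}.
\]
Since $\Phi$ is convex with gradient $100(y-P(y))$,
\[
\E[\Phi(\bar y)]-\varphi^*\le100\Big(\frac{35W}{\sqrt K}+\eta_J\Big).
\]

\textbf{Step 3: conditioning.}
The loop of Algorithm~\ref{alg:main} has the law of the loop in Step~2 conditioned on $\mathcal B$. Because $\Phi(\bar y)-\varphi^*\ge0$, conditioning at most doubles the last bound. Applying Lemma~\ref{lem:chain} to the final chain gives
\[
\E[\varphi(\hat x)]-\varphi^*\le\frac{7000\,W}{\sqrt K}+216\,\eta_J+22\,\sigma_f2^{-Js_f}.
\]

\textbf{Step 4: the sums.}
From $2^J>K/48$ we get $\eta_J\le W2^{-J/2}\le7W/\sqrt K$ and $\sigma_f2^{-Js_f}\le7\eps_f$. Finally,
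\begin{align*}
W&=\sum_{j=1}^J\Big(2^{-3j/2}+\sqrt{\sigma_f}\,2^{j(1-s_f)/2}+2\sigma_g2^{j(1/2-s_g)}\Big)\\
&\le1+7\sqrt{\sigma_f}\,K^{(1-s_f)/2}+4\Lambda_K\sigma_gK^{1/2-s_g}.
\end{align*}
Here we used $(1-s_f)/2\ge\frac14$, $J\le\log_2K$, and $1-2^{-b}\ge b/2$ for $b\in[0,1]$. Thus $W/\sqrt K\le K^{-1/2}+7\sqrt{\eps_f}+4\Lambda_K\eps_g$. Returning to the original units completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

The lower bound is Theorem~\ref{thm:lower}(i), with $\omega$ of order $K^{-1/4}$. For the upper bound, fix $y_0\in\cX$ and let $T:=\lceil K^{\frac14+\frac1{16(n+1)}}\rceil$. Implied constants below depend only on $n$ and $\sigma_f$.

\textbf{Step 1: quadrature.}
With $N:=T^2$, define
\[
I(y):=\frac1N\sum_{i=1}^N\nabla f\big(y_0+\tfrac iN(y-y_0)\big)(y-y_0).
\]
Computing $I(y)$ takes $N$ queries and also provides $\nabla f(y)$. By Assumption~\ref{as:inner}, $\|f(y)-f(y_0)-I(y)\|\le1/(2T^2)$.

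\textbf{Step 2: the method.}
Let $\hat z$ be the value returned by $\mathrm{Est}(y_0,\lfloor K/6\rfloor)$, and let $E:=\|\hat z-f(y_0)\|$. Lemma~\ref{lem:est} gives $\E E^2=O(1/K)$. Let $\mathcal Z$ be a maximal $T^{-2}$-separated subset of the ball of radius $T^2/K$ around $\hat z$, chosen to contain $\hat z$.

For each $z\in\mathcal Z$, run $T$ steps of Lemma~\ref{lem:contract} from $y_0$ with $z_k:=z+I(y_k)$, and call the result $y^z$. Return the point $y^z$ with the smallest value of $F(\hat z+I(y^z),y^z)$.

\textbf{Step 3: budget.}
Comparing volumes gives $|\mathcal Z|\le(1+2T^4/K)^n=O(K^{n/(4(n+1))})$. Each candidate costs at most $T^3+T^2$ queries. The total for all candidates is therefore $O(K^{\frac34+\frac{4n+3}{16(n+1)}})=o(K)$. The estimate $\hat z$ costs at most $K/2$ queries, so the budget is met for large $K$.

\textbf{Step 4: error.}
Lemma~\ref{lem:contract} gives $\varphi(y^z)-\varphi^*\le5/T+2T\|z-f(y_0)\|$. If $E\le T^2/K$, some $z\in\mathcal Z$ is within $T^{-2}$ of $f(y_0)$. Otherwise take $z=\hat z$, for which $2TE\le2KE^2/T$. In both cases, the best candidate has error at most $(7+2KE^2)/T$.

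The selection score is within $E+1/(2T^2)$ of $\varphi$ at every candidate. Selection thus adds at most $2E+T^{-2}$. The expected error is $O(1/T+K^{-1/2})=O(1/T)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:hull}}\label{app:hull}

\subsection{Lower bound}

Use Example~\ref{ex:rotate} with $\kappa:=\lceil K^{1/3}\rceil$ and $h:=1/(6\kappa)$. Start at $x_0=(0,e_1)$, where the $e_i$ are the vertices of $\Sigma$. We work in the units of the example and rescale at the end.

\textbf{Step 1: constants.}
We can take $D=L_F=\sqrt3$. Write the last two components of $f$ as the complex number $h^2e^{\mathrm i\psi/h}$. Its second derivative in unit directions $v,v'$ is
\[
e^{\mathrm i\psi/h}\Big(-\langle\nabla\psi,v\rangle\langle\nabla\psi,v'\rangle+\mathrm i\,h\,\nabla^2\psi[v,v']\Big).
\]
We have $\|\nabla\psi\|^2\le2$ and $\|\nabla^2\psi\|_{\mathrm{op}}\le1/\rho\le1/(2h)$. The Hessian of the first component has norm one. Since $1+4+\frac14<9$, Assumption~\ref{as:inner} holds with $L=3$. Hence $C=9\sqrt3<16$.

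\textbf{Step 2: the GLMO.}
Let $y=(t,p)$, where $p$ has a zero coordinate. For $x=(t',p')$, put $b:=\langle p,p'\rangle\ge0$ and
\[
\zeta:=\langle\nabla\psi(y),x-y\rangle=t'-t+\frac{\|p\|^2-b}{\rho(p)} .
\]
The linearization of $h^2e^{\mathrm i\psi/h}$ at $y$ has modulus $h\sqrt{h^2+\zeta^2}$. Therefore
\[
m_y(x)=-\tfrac12\|p\|^2-ht'+b+\sqrt2\,h\sqrt{h^2+\zeta^2}.
\]
As a function of $(t',b)$, this has derivative in $b$ at least $1-\sqrt2h/\rho(p)>0$. So every minimizer has $b=0$, and every vertex $p'$ outside the support of $p$ is optimal. We let the GLMO return such a vertex.

The model is strictly convex in $t'$, and its derivative in $t'$ vanishes at $\zeta=h$. So the optimal $t'$ is the projection of $t+h-\|p\|^2/\rho(p)$ onto $[0,1]$. Since $\|p\|^2/\rho=\rho-4h^2/\rho\ge\|p\|-2h$,
\begin{equation}\label{eq:advance}
t'\le\big(t-\|p\|+3h\big)_+ .
\end{equation}

\textbf{Step 3: crossing one level.}
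By induction, each $x_j$ has the form $(t_j,e_{i_j})$. Indeed, for $k<K$, the second block of $y_k=\sum_{j\le k}\lambda_jx_j$ has at most $K$ nonzero entries out of $K+1$, so Step~2 applies. This block has norm at least $\|\lambda\|$, because merging nonnegative weights cannot decrease their Euclidean norm.

Fix a level $\ell>0$, and suppose that $k+1\le K$ is the first index with $t_{k+1}>\ell$. Let $A_\ell:=\{j\le k:\ell-3h<t_j\le\ell\}$. By \eqref{eq:advance} and the Cauchy--Schwarz inequality,
\[
\|\lambda\|<\sum_{j\le k}\lambda_j(t_j-\ell+3h)\le3h\sum_{j\in A_\ell}\lambda_j\le3h\sqrt{|A_\ell|}\,\|\lambda\| .
\]
Hence $|A_\ell|>1/(9h^2)=4\kappa^2$.

\textbf{Step 4: counting.}
Suppose some $t_k$ with $k\le K$ exceeds $\frac12=3h\kappa$. Then Step~3 applies to each level $\ell=3h,6h,\dots,3h\kappa$. The corresponding sets $A_\ell$ are disjoint subsets of $\{0,\dots,K-1\}$, with more than $4\kappa^3\ge4K$ elements in total. This is impossible.

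So the output $y_K=(t,p)$ has $t\le\frac12$. Comparing it with $(1,p)$ gives
\[
\varphi(y_K)-\varphi^*\ge\frac h2=\frac1{12\kappa}\ge\frac1{24K^{1/3}}\ge\frac C{400K^{1/3}} .
\]
Rescaling preserves hull methods and the ratio of the error to $C$. This proves (i) for any $D,L,L_F$.

\subsection{Upper bound}

Return to normalized units and let $H_k:=\varphi(y_k)-\varphi^*$. For $\tau\in[0,1]$, optimality of $x_{k+1}$, \eqref{eq:model} and convexity of $\varphi$ give
\[
m_{y_k}(x_{k+1})\le m_{y_k}\big(y_k+\tau(x^*-y_k)\big)\le\varphi(y_k)-\tau H_k+\tfrac12\tau^2 .
\]
By \eqref{eq:model} and convexity of $m_{y_k}$,
\[
\varphi(y_{k+1})\le(1-\gamma_k)\varphi(y_k)+\gamma_km_{y_k}(x_{k+1})+\tfrac12\gamma_k^2 .
\]
With $\gamma_k=\theta_k^{2/3}$ and $\tau=\theta_k^{1/3}$, these combine to $H_{k+1}\le(1-\theta_k)H_k+\theta_k^{4/3}$. Lemma~\ref{lem:rec} yields
\[
H_K\le\frac{2^{4/3}}{K(K+1)}\sum_{k<K}(k+1)^{2/3}\le3K^{-1/3}.
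\]
This proves (ii). \hfill$\square$

\section{Proof of Proposition~\ref{prop:log}}\label{app:log}

With an exact oracle, HMSFW sets $V_0=\nabla f(y_0)$ and $V_k=(1-\beta_k)V_{k-1}+\beta_k\nabla f(y_k)$, with weights $\beta_k\in(0,1]$. It then computes
\[
x_{k+1}\in\argmin_{x\in\cX}F\big(z_k+V_k(x-y_k),x\big),\qquad y_{k+1}=(1-\gamma_k)y_k+\gamma_kx_{k+1}.
\]
Its two variants differ only in the value tracker $z_k$.

Let $\Gamma:=\sum_{k<K}\gamma_k$. Use Example~\ref{ex:line} with $h:=1/(2\Gamma)$ and $y_0:=0$, so that $D=L=L_F=1$. Put $Y_k:=\max_{i\le k}y_i$. The number $-V_k$ is a convex combination of $h+y_0,\dots,h+y_k$. Whatever $z_k$ is, the GLMO therefore returns
\[
x_{k+1}=\min\{1,-V_k\}\le h+Y_k .
\]
It follows that $Y_{k+1}\le Y_k+\gamma_kh$, and hence $y_K\le h\Gamma=\frac12$. The error $h(1-y_K)$ is at least $1/(4\Gamma)$. For $\gamma_k=2/(k+2)$, we have $\Gamma\le2\ln(K+1)$. \hfill$\square$

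\end{document}
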